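# The Single-Trajectory Ho-Kalman Algorithm Recovers System Poles If and Only If the State Matrix Is Power-Bounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard single-trajectory Ho-Kalman algorithm fits Markov parameters by ordinary least squares and then factors their Hankel matrix. Its known guarantees require strict stability, and its first step is inconsistent once a pole reaches the unit circle. We ask for which systems it nevertheless finds the correct poles. We prove that the estimated poles are consistent if and only if the state matrix is power-bounded. For such systems, we give finite sample bounds of order $T^{-1/2}$ on the state and output matrices, where $T$ is the trajectory length. The bounds involve no stability margin, and a suitable Hankel window gives polynomial sample complexity. For every other system, with probability bounded away from zero, at least half of the estimated poles gather near any prescribed point of $(-1,1)$.

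## 1. Introduction

Control design usually starts from a model estimated from data. The basic example is the linear time-invariant (LTI) system

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+Du_k+v_k,\tag{1}$$

with state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^p$, output $y_k\in\mathbb R^m$, and noises $w_k,v_k$.

For *fully observed* systems, ordinary least squares (OLS) learns the dynamics from one trajectory without strict stability [1, 2]. For *partially observed* systems, the standard method estimates Markov parameters by OLS and passes them to the Ho-Kalman algorithm [3]. Oymak and Ozay [4] analyzed it for strictly stable systems.

Simchowitz, Boczar and Recht [5, Theorem C.1] showed that the OLS step is inconsistent when $A$ has an eigenvalue on the unit circle, even without noise. Guarantees beyond strict stability have therefore been obtained by changing the estimator or the experiment. Examples are prefiltering [5], a stabilized moment estimator with polynomial sample complexity [6], multiple trajectories [7], and non-causal models in closed loop [8].

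Often the quantities of interest are the poles, which determine frequencies, damping and stability. Sun and Wang [9] deduced from [4] that the Ho-Kalman poles converge in Hausdorff distance at rate $T^{-1/2n}$, up to logarithms. They assume $\operatorname{spr}(A)^K\le0.99$, where $K$ Markov parameters are fitted. In their experiments, the error still decreases when the largest pole is $1.00$ to two decimals, but not when it is $1.01$. This suggests a question that, to our knowledge, has not been studied: **for which systems does the unmodified algorithm find the poles?**

Our contributions are as follows.

- We show that the estimated poles are consistent **if and only if $A$ is power-bounded**. This includes integrators and undamped oscillators, whose Markov parameters are estimated inconsistently.
- For power-bounded systems, we prove finite sample bounds with **no stability margin**. The pole error is $\mathcal O_P(T^{-1/2\nu})$, where $\nu$ is the size of the largest Jordan block. With a suitable window, $(A,C)$ is recovered from **polynomially many samples**.
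- We describe the failure in all other cases. In particular, an explosive system is reported to have **all its poles near zero** with non-vanishing probability.

The positive results hold because OLS accurately estimates the Markov parameters of another system $(A,\widetilde B,C)$, where $\widetilde B$ is random. The principle that such a factorization suffices for the poles comes from Benveniste and Fuchs [10] and Benveniste and Mevel [11], who studied nonstationary excitation. Their conclusions are asymptotic and take uniform controllability of the random pair as a hypothesis. We establish the factorization for OLS in the presence of unit roots, prove the controllability quantitatively, and find where the method breaks down. The modified estimators in [5, 6] remain more general in other respects: they also recover $B$ and $D$, and they allow Jordan blocks on the unit circle.

Section 2 describes the setting and the algorithm. Section 3 states the results, Section 4 gives examples, and Section 5 concludes.

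**Notations.** We write $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\|X\|_{L^2}=(\mathbb E\|X\|_{\rm F}^2)^{1/2}$. The $j$-th largest singular value is $\sigma_j$. The spectrum and spectral radius of $A$ are $\lambda(A)$ and $\operatorname{spr}(A)$, and $P_\lambda$ is the spectral projector of an eigenvalue $\lambda$. The Hausdorff distance between two spectra is $d_{\rm H}(\widehat A,A)$. The symbols $\mathcal O_P$ and $o_P$ refer to $T\to\infty$ with the system and $K$ fixed.

All proofs are in the Appendix.

## 2. Problem Setup

We observe $\{(u_k,y_k):0\le k\le T-1\}$ in the setting of [4, 9].

**Assumption 1.** The pair $(A,C)$ is observable and $(A,B)$ is controllable.

**Assumption 2.** The order $n$ is known and $x_0=0$. The variables $u_k\sim\mathcal N(0,I_p)$, $w_k\sim\mathcal N(0,\sigma_w^2I_n)$ and $v_k\sim\mathcal N(0,\sigma_v^2I_m)$ are all independent, and $\sigma_w>0$.

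**Definition 1.** The matrix $A$ is *power-bounded* if $\sup_k\|A^k\|<\infty$. Equivalently, $\operatorname{spr}(A)\le1$ and every Jordan block on the unit circle has size one.

### 2.1. Least-squares procedure

Fix $K_1,K_2\ge n$, and put $K=K_1+K_2+1$ and $N=T-K+1$. The Markov parameters form the matrix $G=[D,CB,\dots,CA^{K-2}B]$. With $\overline u_t=[u_t^\top,\dots,u_{t-K+1}^\top]^\top$, the OLS estimate is

$$\widehat G=R\Phi^{-1},\qquad R=\frac1N\sum_{t=K-1}^{T-1}y_t\overline u_t^\top,\qquad \Phi=\frac1N\sum_{t=K-1}^{T-1}\overline u_t\overline u_t^\top.\tag{2}$$

We write $\widehat G_j$ and $R_j$, $0\le j<K$, for the $m\times p$ blocks.

### 2.2. Ho-Kalman algorithm

Define

$$O=[C^\top,\dots,(CA^{K_1-1})^\top]^\top,\qquad Q_k=[B,\dots,A^{k-1}B].$$

The Hankel matrix of the triple $(A,B,C)$ is $H=OQ_{K_2+1}$.

**Step 1.** Form $\widehat H=[\widehat G_{i+j-1}]_{1\le i\le K_1,\,1\le j\le K_2+1}$. Delete its last block column to obtain $\widehat H^-$, and its first to obtain $\widehat H^+$.

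**Step 2.** Compute a rank-$n$ truncated singular value decomposition $\mathcal U\Sigma\mathcal V^\top$ of $\widehat H^-$.

**Step 3.** Return $\widehat A=\Sigma^{-1/2}\mathcal U^\top\widehat H^+\mathcal V\Sigma^{-1/2}$, and let $\widehat C$ be the first block row of $\mathcal U\Sigma^{1/2}$.

If a required inverse does not exist, the output is arbitrary.

## 3. Finite Sample Analysis of System Poles

The answer to our question is the following.

**Theorem 1.** *Under Assumptions 1 and 2, fix any $K_1,K_2\ge n$. Then $d_{\rm H}(\widehat A,A)\to0$ in probability if and only if $A$ is power-bounded. In that case,*

$$d_{\rm H}(\widehat A,A)=\mathcal O_P(T^{-1/2\nu}),$$

*where $\nu$ is the size of the largest Jordan block of $A$.*

The next two subsections give stronger forms of the two directions.

### 3.1. Power-bounded setting

Choose $k_0\le K_2$ such that $Q_{k_0}$ has rank $n$, for instance $k_0=n$. Let $\kappa\ge2$ be a common upper bound for

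$$n,\ m,\ p,\ k_0,\ \sup_k\|A^k\|,\ \|B\|,\ \|C\|,\ \|D\|,\ \sigma_v,\ \sigma_w,\ \sigma_w^{-1},\ \sigma_n(O)^{-1},\ \sigma_n(Q_{k_0})^{-1}.$$

This list contains no stability margin, and $\kappa$ need not grow with $K_1$ or $K_2$. For a failure probability $\delta\in(0,1)$, put $\ell=\log(e/\delta)$. Define the random input matrix

$$\widetilde B=\frac1N\sum_{s=0}^{N-1}x_{s+1}u_s^\top,$$

and let $\widetilde H$ be the Hankel matrix of $(A,\widetilde B,C)$.

**Theorem 2.** *Under Assumptions 1 and 2, let $A$ be power-bounded. There is an absolute constant $c$ such that, if $N\ge\kappa^cK^2\ell^2$, then with probability at least $1-\delta$,*

$$\|\widehat H-\widetilde H\|\le\frac{\kappa^cK^2\ell^2}{\sqrt N}.$$

*If $\operatorname{spr}(A)=1$, then neither $\widetilde B\to B$ nor $\widehat G\to G$ holds in probability.*

**Remark 1.** The last assertion is the inconsistency found in [5]. The bound shows that the persistent part of the Hankel error only changes the input matrix. It leaves the poles intact, provided that $(A,\widetilde B)$ is sufficiently controllable.

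For $\lambda\in\lambda(A)$, let $\nu_\lambda$ be the size of its largest Jordan block. For $0\le i<\nu_\lambda$, let $q_{\lambda,i}$ be the polynomial of least degree with $q_{\lambda,i}(A)=(A-\lambda I)^iP_\lambda$. Its degree is less than $n$. Put

$$\Lambda=\sum_{\lambda,i}\|q_{\lambda,i}\|_2\ge1,$$

where $\|q\|_2$ is the Euclidean norm of the coefficients. This number becomes large when distinct poles nearly collide, but stays bounded when separated poles approach the unit circle.

**Theorem 3.** *Under Assumptions 1 and 2, let $A$ be power-bounded. There is an absolute constant $c$ with the following property. Set*

$$\omega=\frac{\kappa^c\ell^3}{\delta},\qquad
\Upsilon=\begin{cases}1,&K_2\ge\omega^2\ell^4,\\ \min\{\omega^n,\Lambda\omega^\nu\},&\text{otherwise},\end{cases}\qquad
\Delta=\frac{\kappa^cK^2\ell^2\,\Upsilon}{\sqrt N}.$$

*If $\Delta\le1$, then with probability at least $1-\delta$ there is an invertible $S$ such that*

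$$\|S^{-1}\widehat AS-A\|\le\Delta,\qquad\|\widehat CS-C\|\le\Delta,\tag{3}$$

*and*

$$d_{\rm H}(\widehat A,A)\le3\kappa\min\big\{\Delta^{1/n},\ (\kappa^2\Lambda\Delta)^{1/\nu}\big\}.\tag{4}$$

**Remark 2.** For every window, the first term in (4) gives the rate $T^{-1/2n}$ of [9] uniformly over systems with a given $\kappa$. This includes systems with poles on, or arbitrarily near, the unit circle. With $K_2=\lceil\omega^2\ell^4\rceil$, accuracy $\varepsilon$ in (3) is reached at a trajectory length polynomial in $\kappa,K_1,1/\delta,1/\varepsilon$. No separation of the poles is needed for this.

### 3.2. Non-power-bounded setting

If $\operatorname{spr}(A)>1$, put $n_0=0$. If $\operatorname{spr}(A)=1$ and $A$ is not power-bounded, let $d\ge2$ be the largest size of a Jordan block on the unit circle. Let $n_0$ be the number of blocks of size $d$ on the circle. In both cases, $n_0\le n/2$.

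**Theorem 4.** *Under Assumptions 1 and 2, suppose that $A$ is not power-bounded, and fix $K_1,K_2\ge n$. For every $\mu\in(-1,1)$ and $\eta>0$,*

$$\liminf_{T\to\infty}\mathbb P\big(\widehat A\text{ has at least }n-n_0\text{ eigenvalues within }\eta\text{ of }\mu\big)>0.$$

**Remark 3.** In both cases the last inputs of the experiment keep a decisive influence on $\widehat A$. For an explosive system, taking $\mu=0$ shows that $\operatorname{spr}(\widehat A)\le\eta$ with non-vanishing probability, however long the trajectory is.

## 4. Examples

### 4.1. The integrator

Let $n=m=p=1$, $A=B=C=1$ and $D=0$. Then

$$\widetilde B=\frac1{2N}\sum_{s<N}u_s^2+\frac1{2N}\Big(\sum_{s<N}u_s\Big)^2+\frac1N\sum_{t\le s<N}w_tu_s.$$

All the estimates $\widehat G_j$, $j\ge1$, are close to this same random number. For $K_1=K_2=1$, it cancels in $\widehat A=\widehat G_2/\widehat G_1$. Theorem 3 gives an error of order $\ell^5/(\delta\sqrt T)$, which is sharp for this algorithm up to the logarithm.

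**Proposition 1.** *For this system and $K_1=K_2=1$, there is $c_0>0$ such that, for every $s\in(0,1]$,*

$$\liminf_{T\to\infty}\mathbb P\Big(|\widehat A-1|\ge\frac1{8s\sqrt T}\Big)\ge c_0s.$$

### 4.2. Two coupled masses

Consider the two-mass system of [9], sampled fast enough to remain minimal and to avoid aliasing. It has wall springs $k_1,k_3$, a wall damper $c_1$, and a coupling spring and damper $k_2>0$, $c_2$. Theorem 1 decides the following boundary cases.

- If all springs are positive and $c_1=c_2=0$, there are four simple poles on the unit circle. They are recovered at rate $T^{-1/2}$.
- If $k_1=k_3=0$ and $c_1,c_2>0$, there is a simple pole at $1$ and the others are strictly stable. The estimates are consistent.
- If $k_1=k_3=c_1=0$, the center of mass is a double integrator. The estimates are inconsistent.

## 5. Conclusion

The single-trajectory Ho-Kalman algorithm finds the poles of precisely the power-bounded systems. Within this class, finite sample guarantees need no stability margin, although the Markov parameter estimates may fail to converge. We have not optimized the powers of $\kappa$ and $K$. We do not know whether the dependence on $1/\sigma_w$ can be removed, or whether polynomial sample complexity always holds for $K_2=n$.

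## Appendix

When $A$ is power-bounded, $a\lesssim b$ means $a\le\kappa^cb$ for an absolute constant $c$. This notation absorbs the division of $\delta$ among a fixed number of events.

Put $\Gamma_k=\sum_{i<k}A^i(A^i)^\top$. Then

$$\sigma_w^2\Gamma_k\preceq\operatorname{Cov}(x_k)\preceq(\|B\|^2+\sigma_w^2)\Gamma_k.\tag{5}$$

The matrices $x_{s+1}u_s^\top-B=(Ax_s+w_s)u_s^\top+B(u_su_s^\top-I)$ are martingale differences. Hence, for every deterministic matrix $M$ and finite index set $\mathcal I$,

$$\Big\|M\sum_{s\in\mathcal I}(x_{s+1}u_s^\top-B)\Big\|_{L^2}^2\le2p\sum_{s\in\mathcal I}\|Mx_{s+1}\|_{L^2}^2.\tag{6}$$

### A.1. Some lemmas

**Lemma 1** (Elsner [12]). *For $n\times n$ matrices, $d_{\rm H}(X,Y)\le(\|X\|+\|Y\|)^{1-1/n}\|X-Y\|^{1/n}$.*

**Lemma 2.** *If the entries of $X$ are polynomials of degree at most two in jointly Gaussian variables, then $\|X\|_{\rm F}\le c\ell\|X\|_{L^2}$ with probability at least $1-\delta$, where $c$ is absolute.*

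This follows from the hypercontractive inequality $\|f\|_{L^q}\le(q-1)\|f\|_{L^2}$ for such polynomials and $q\ge2$ [13, Chapter 5], together with Minkowski's and Markov's inequalities.

The next lemma is a variant of the robustness theorem in [4]. Its bound does not involve the norm of the Hankel matrix, which is essential for Theorem 4.

**Lemma 3.** *Let $(A',B',C')$ be a real triple of order $n$ with Hankel matrix $H'$. Let $O'$ and $Q'$ be its observability and controllability matrices with $K_1$ and $K_2$ blocks, and suppose $s=\sigma_n(O')\sigma_n(Q')>0$. If $\|\widehat H-H'\|\le\varepsilon\le s/4$, then some invertible $S$ satisfies*

$$\|S^{-1}\widehat AS-A'\|\le\frac{2(1+\|A'\|)\varepsilon}{s},\qquad\|\widehat CS-C'\|\le\frac{2\varepsilon}{\sigma_n(Q')}.$$

*Proof.* Write $\widehat H^-=O'Q'+E^-$ and $\widehat H^+=O'A'Q'+E^+$, where $\|E^\pm\|\le\varepsilon$. Weyl's inequality gives $\sigma_n(\Sigma)\ge3s/4\ge3\varepsilon$.

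Since $\mathcal U=O'Q'\mathcal V\Sigma^{-1}+E^-\mathcal V\Sigma^{-1}$, the principal angles between the ranges of $\mathcal U$ and $O'$ have sines at most $1/3$. Thus $S_0=\mathcal U^\top O'$ satisfies $\sigma_n(S_0)\ge(\sqrt8/3)\sigma_n(O')$. Also,

$$\Sigma^{-1}S_0Q'=\mathcal V^\top-\Sigma^{-1}\mathcal U^\top E^-,$$

so $\|\Sigma^{-1}S_0\|\le4/(3\sigma_n(Q'))$.

Put $S=\Sigma^{-1/2}S_0$, $M_1=S_0^{-1}\mathcal U^\top$ and $M_2=\mathcal V\Sigma^{-1}S_0$. Then $M_1O'=I$, $M_1\widehat H^-M_2=I$ and $S^{-1}\widehat AS=M_1\widehat H^+M_2$. Therefore

$$S^{-1}\widehat AS-A'=(M_1E^+-A'M_1E^-)M_2,$$

which gives the first bound.

The matrix $\widehat CS$ is the first block row of $\mathcal U\mathcal U^\top O'$. The second bound follows from $\|(I-\mathcal U\mathcal U^\top)O'Q'\|\le\sigma_{n+1}(\widehat H^-)+\varepsilon\le2\varepsilon$. ∎

**Lemma 4.** *(a) For any $A$, we have $\|\Phi-I\|_{L^2}\le Kp\sqrt{2/N}$. Moreover, for $1\le j<K$,*

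$$R_j=CA^{j-1}\Big(\widetilde B+\frac1N\sum_{i=0}^{K-2-j}x_{N+i+1}u_{N+i}^\top\Big)+Z_j,\qquad Z_j=\mathcal O_P(N^{-1/2}).\tag{7}$$

*(b) If $A$ is power-bounded and $N\ge K$, then $\|R_j-CA^{j-1}\widetilde B\|_{L^2}\lesssim\sqrt{K/N}$ for $1\le j<K$, and $\|R\|_{L^2}\lesssim\sqrt K$.*

*(c) Let $R',\Phi'$ be the sums in (2) restricted to $t<N$. If $\|A^k\|=\mathcal O((1+k)^{d-1})$ for some $d\ge1$, then*

$$\widehat G=R-R'(\Phi'-I)+\mathcal O_P(N^{d-2}),\qquad R'(\Phi'-I)=\mathcal O_P(N^{d-3/2}).$$

*Proof.* (a) Each entry of $\Phi-I$ is an average of $N$ uncorrelated centered variables of variance at most two.

For $j\ge1$, write $y_{s+j}=CA^{j-1}x_{s+1}+f_{s,j}$, where

$$f_{s,j}=\sum_{i=1}^{j-1}CA^{j-1-i}(Bu_{s+i}+w_{s+i})+Du_{s+j}+v_{s+j}.$$

Substituting $s=t-j$ in (2) gives (7), with

$$Z_j=\frac1N\sum_{s=K-1-j}^{T-1-j}f_{s,j}u_s^\top-\frac1NCA^{j-1}\sum_{s=0}^{K-2-j}x_{s+1}u_s^\top.\tag{8}$$

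Since $f_{s,j}$ involves only times after $s$, the terms of the first sum are orthogonal in $L^2$. The second sum does not depend on $N$. This proves (a).

(b) Here $\|f_{s,j}\|_{L^2}\lesssim\sqrt K$, and $\|x_t\|_{L^2}\lesssim\sqrt N$ for $t\le T$. By orthogonality and (6), each normalized sum displayed in (7) and (8) has $L^2$ norm $\lesssim\sqrt{K/N}$. Also $\|\widetilde B\|_{L^2}\lesssim1$ by (6). Finally, $R_0-D$ is the average of the martingale differences $y_tu_t^\top-D$, so $\|R_0\|_{L^2}\lesssim1$.

(c) Now $\|x_t\|_{L^2}=\mathcal O(N^{d-1/2})$. The same estimates give $R=\mathcal O_P(N^{d-1})$. The restriction removes $K-1$ terms, so $R-R'=\mathcal O_P(N^{d-3/2})$ and $\Phi-\Phi'=\mathcal O_P(1/N)$. By (a), $\Phi^{-1}=I-(\Phi'-I)+\mathcal O_P(1/N)$. Multiplying by $R$ proves (c). ∎

Given the inputs $u$, the matrix $\widetilde B$ is Gaussian, because it is affine in the process noise. We bound its conditional covariance from below by a blocking argument in the spirit of [1].

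**Lemma 5.** *Let $\mathcal S\subset\mathbb R^{n\times p}$ be a subspace with a Euclidean norm $|\cdot|$. Suppose that, for some $r,\beta\ge1$,*

$$\beta^{-1}(k/N)^r|V|^2\le N^{-1}\operatorname{tr}(V^\top\Gamma_kV)\le|V|^2\qquad(V\in\mathcal S,\ 1\le k\le N).$$

*There is a constant $c_r$, depending only on $r$, such that the following holds. If $b=\lceil c_rnp\log(e\beta np/\delta)\rceil\le N$, then with probability at least $1-\delta$,*

$$\operatorname{Var}(\langle V,\widetilde B\rangle\mid u)\ge\frac{\sigma_w^2|V|^2}{c_r\beta b^r}\qquad\text{for all }V\in\mathcal S.$$

*Proof.* Put $\zeta_t=\sum_{s=t}^{N-1}(A^\top)^{s-t}Vu_s$. Then $\langle V,\widetilde B\rangle=N^{-1}\sum_{t<N}\zeta_t^\top(Bu_t+w_t)$. The conditional variance is therefore $\sigma_w^2\mathcal E(V)$, where

$$\mathcal E(V)=N^{-2}\sum_{t<N}\|\zeta_t\|^2.$$

Fix $|V|=1$, and take $b$ disjoint time intervals of length $\lfloor N/b\rfloor$. Given the later inputs, each interval contributes $\|a+Mg\|^2$ to $\mathcal E(V)$. Here $a$ is fixed, $g$ is standard Gaussian, and

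$$\|M\|_{\rm F}^2=N^{-2}\sum_{k\le N/b}\operatorname{tr}(V^\top\Gamma_kV)\ge f:=\frac1{(r+1)\beta(2b)^{r+1}}.$$

For $\theta>0$,

$$\mathbb E e^{-\theta\|a+Mg\|^2/2}\le\det(I+\theta M^\top M)^{-1/2}\le(1+\theta f)^{-1/2}.$$

Apply this to the intervals successively, with $\theta=e^3/f$. For $a_0=bf/e^3$, Markov's inequality gives $\mathbb P(\mathcal E(V)\le a_0)\le e^{b/2}e^{-3b/2}=e^{-b}$.

Next, $\mathbb E\mathcal E(V)\le|V|^2$, so the quadratic form $\mathcal E$ has trace at most $2np/\delta$ with probability at least $1-\delta/2$. Take a net of the unit sphere with radius $\eta=\frac12\sqrt{a_0\delta/(2np)}$ and at most $(3/\eta)^{np}$ points. For large $c_r$, we have $(3/\eta)^{np}e^{-b}\le\delta/2$.

Outside these two exceptional events, the seminorm $\sqrt{\mathcal E}$ is at least $\sqrt{a_0}$ on the net. It is then at least $\sqrt{a_0}/2$ on the sphere, as required. ∎

For power-bounded $A$, define

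$$W=(\Gamma_N/N)^{1/2},\qquad \Xi=W^{-1}(\widetilde B-B),\qquad h_{B'}(z)=\sigma_n([zI-A,\ B']).$$

Note that $\|W\|\le\kappa$. The next lemma is a quantitative Hautus test for $(A,\widetilde B)$. As in smoothed analysis [14], Gaussian noise keeps a matrix away from singularity.

**Lemma 6.** *Let $A$ be power-bounded. Then $h_B(z)\ge h_0:=\kappa^{-6}$ for $|z|\le1$.*

*Let $\mathcal Z$ be a deterministic set of at most $2n$ points in the closed unit disc. If $N\ge\kappa^c\ell$ for a large absolute $c$, then with probability at least $1-\delta$,*

$$\|\Xi\|\lesssim\ell,\qquad \max_{z\in\mathcal Z}\frac1{h_{\widetilde B}(z)}\lesssim\frac{\ell^3}{\delta}.$$

*Proof.* Let the unit vector $a$ attain $h=h_B(z)$. The identity

$$a^*A^k=z^ka^*+\sum_{i<k}z^{k-1-i}a^*(A-zI)A^i$$

gives $\|a^*A^kB\|\le(1+k\kappa^2)h$. Hence $\kappa^{-1}\le\|a^*Q_{k_0}\|\le\kappa^5h$, proving the first claim.

By (5), $\|W^{-1}x_k\|_{L^2}\lesssim\sqrt N$ for $k\le N$. Thus (6) gives $\|\Xi\|_{L^2}\lesssim1$, and Lemma 2 gives $\|\Xi\|\lesssim\ell$.

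For $k\le N$ and $j=\lceil N/k\rceil$,

$$\Gamma_N\preceq\sum_{i<k}A^i\Big(\sum_{l<j}A^{lk}(A^{lk})^\top\Big)(A^i)^\top\preceq\frac{2\kappa^2N}{k}\Gamma_k.$$

Apply Lemma 5 with $|V|=\|WV\|_{\rm F}$, $r=1$ and $\beta=2\kappa^2$. On an event determined by the inputs, of probability at least $1-\delta/3$,

$$\operatorname{Cov}(\operatorname{vec}\Xi\mid u)\succeq\varsigma^2I,\qquad 1/\varsigma\lesssim\sqrt\ell.\tag{9}$$

Condition on such inputs, and fix $z\in\mathcal Z$. Choose $X,Y$ with $(zI-A)X+BY=I$ and $\|X\|,\|Y\|\le1/h_0$. Then

$$(zI-A)X+\widetilde BY=I+W\Xi Y.\tag{10}$$

The polynomial $\pi(\Xi)=\det(I_p+YW\Xi)$ equals one at zero, so it is nonzero almost surely. Put $\Theta=(I_p+YW\Xi)^{-1}YW$. Then

$$(I+W\Xi Y)^{-1}=I-W\Xi(I_p-\Theta\Xi)Y,\qquad \Theta_{ji}=\frac1\pi\frac{\partial\pi}{\partial\Xi_{ij}}.\tag{11}$$

The polynomial $\pi$ is affine in each entry $\Xi_{ij}$. Given the other entries, $\Theta_{ji}$ is therefore either zero or $1/(\Xi_{ij}-z_0)$ for a fixed $z_0\in\mathbb C$. By (9), the conditional law of $\Xi_{ij}$ is Gaussian with variance at least $\varsigma^2$. Consequently,

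$$\mathbb P(|\Theta_{ji}|>s\mid u)\le\frac1{s\varsigma}.$$

A union bound over $i,j,z$ gives $\|\Theta\|\lesssim\sqrt\ell/\delta$. By (10) and (11), the matrix $[zI-A,\widetilde B]$ has a right inverse of norm $\lesssim\ell^3/\delta$. ∎

### A.2. The proof of Theorem 2

By Lemmas 2 and 4, with probability at least $1-\delta$,

$$\|\Phi-I\|\lesssim\frac{K\ell}{\sqrt N},\qquad\|R\|_{\rm F}\lesssim\sqrt K\,\ell,\qquad\sum_{j\ge1}\|R_j-CA^{j-1}\widetilde B\|_{\rm F}^2\lesssim\frac{K^2\ell^2}N.$$

The hypothesis on $N$ makes $\|\Phi-I\|\le1/2$. Hence

$$\|\widehat G-R\|_{\rm F}\le2\|R\|_{\rm F}\|\Phi-I\|\lesssim K^{3/2}\ell^2/\sqrt N.$$

Each block occurs at most $K$ times in the Hankel matrix, which proves the bound.

Suppose $\operatorname{spr}(A)=1$. A unit left eigenvector $a$ for an eigenvalue on the circle satisfies $a^*\Gamma_Na=N$, so $\|W\|\ge1$. By (9), with probability at least $1/2$, some unit linear functional of $\widetilde B$ has conditional variance bounded below independently of $N$. Thus $\widetilde B\not\to B$. The first block column of $\widehat H-H$ equals $O(\widetilde B-B)+o_P(1)$, and $O$ is injective. Hence $\widehat G\not\to G$. ∎

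### A.3. The proof of Theorem 3

Put $\widetilde Q=[\widetilde B,\dots,A^{K_2-1}\widetilde B]$. The main task is to show

$$\sigma_n(\widetilde Q)\ge\frac1{2\kappa\Upsilon}.\tag{12}$$

For large $c$, the condition $\Delta\le1$ implies the sample size conditions of Theorem 2 and Lemma 6.

**Step 1: choice of test points.** We have $AW^2A^\top-W^2=(A^N(A^N)^\top-I)/N$. Write the polar decomposition $AW=(AW^2A^\top)^{1/2}J$, with $J$ orthogonal. Positive semidefinite matrices satisfy $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ [15, Theorem X.1.1]. Hence

$$\|AW-WJ\|\le\iota:=\kappa/\sqrt N,\qquad\|A^jW-WJ^j\|\le j\kappa\iota,\tag{13}$$

where the second bound follows by telescoping.

Apply Lemma 6 to $\mathcal Z=\lambda(A)\cup\lambda(J)$. We work on the resulting event, where

$$\|\Xi\|\le L,\qquad h_{\widetilde B}\ge\gamma\ \text{ on }\mathcal Z,$$

with $1\le L\lesssim\ell$ and $1\le1/\gamma\lesssim\ell^3/\delta$. Take $c$ large enough that $\omega\ge2/\gamma$.

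**Step 2: arbitrary windows.** Let $a$ be a unit vector, $\lambda\in\lambda(A)$, and $q$ a polynomial of degree less than $n$. Then

$$\gamma\|a^*q(A)\|\le\|a^*q(A)(A-\lambda I)\|+\|q\|_2\|a^*\widetilde Q\|.\tag{14}$$

List the eigenvalues $\lambda_1,\dots,\lambda_n$ with multiplicity. For $0\le k<n$, apply (14) with $q=\prod_{i\le k}(z-\lambda_i)$ and $\lambda=\lambda_{k+1}$. Since $\|q\|_2\le2^k$, iteration and the Cayley-Hamilton theorem give

$$1\le\|a^*\widetilde Q\|\sum_{k<n}2^k\gamma^{-k-1}\le\omega^n\|a^*\widetilde Q\|.$$

Applying (14) instead to $q_{\lambda,0},\dots,q_{\lambda,\nu_\lambda-1}$ gives

$$\|a^*P_\lambda\|\le\gamma^{-\nu}\sum_i\|q_{\lambda,i}\|_2\,\|a^*\widetilde Q\|.$$

Summing over $\lambda$ yields $1\le\Lambda\omega^\nu\|a^*\widetilde Q\|$. This proves (12) when $K_2<\omega^2\ell^4$.

**Step 3: the Hautus test on the whole circle.** Now suppose $K_2\ge\omega^2\ell^4$. Set

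$$\gamma'=\frac{\gamma h_0}{8\kappa L},\qquad\tau=\frac1{4\kappa^2L}.$$

We have $(\gamma'\tau)^{-2}\lesssim\ell^{10}/\delta^2$, and $\Delta\le1$ gives $\iota\le1/(\kappa K_2^2)$. For large $c$, it follows that

$$K_2\ge\frac{16\kappa^2}{(\gamma'\tau)^2},\qquad\iota\le\gamma',\qquad K_2\kappa\iota\le\frac\tau2.\tag{15}$$

We claim that $h_{\widetilde B}(z)\ge\gamma'$ whenever $|z|=1$. This holds within distance $\gamma/2$ of $\lambda(J)$, because $h_{\widetilde B}$ is $1$-Lipschitz.

At any other point, $\|(zI-J)^{-1}\|\le2/\gamma$. Let the unit vector $a$ attain $h=h_{\widetilde B}(z)$. From

$$a^*W(zI-J)=a^*(zI-A)W+a^*(AW-WJ),$$

we get $\|a^*W\|\le2(\kappa h+\iota)/\gamma$. Since $B=\widetilde B-W\Xi$,

$$h_0\le h+L\|a^*W\|\le\frac{3\kappa Lh}{\gamma}+\frac{h_0}4.$$

This proves the claim.

**Step 4: long windows.** Let $a$ be a real unit vector, and put $a_j=(A^\top)^ja$. By (13) and (15), $\|Wa_j\|$ differs from $\|Wa\|$ by at most $\tau/2$ for $j\le K_2$.

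If $\|Wa\|\le\tau$, then $\|a_j^\top(\widetilde B-B)\|\le2\tau L$. The first $k_0$ blocks give

$$\|a^\top\widetilde Q\|\ge\kappa^{-1}-2\tau L\sqrt{k_0}\ge\frac1{2\kappa}.$$

Otherwise, $\tau/(2\kappa)\le\|a_j\|\le\kappa$ for $j\le K_2$. We use a discrete form of the cutoff argument of [16, 17]. Put $\chi_j=\sin(\pi j/K_2)$ and $\psi(z)=\sum_{j=0}^{K_2}\chi_ja_jz^{-j}$. Since $\chi_0=\chi_{K_2}=0$,

$$(zI-A^\top)\psi(z)=\sum_{j<K_2}(\chi_{j+1}-\chi_j)a_{j+1}z^{-j}.$$

Step 3 gives $\gamma'^2\|\psi\|^2\le\|(zI-A^\top)\psi\|^2+\|\widetilde B^\top\psi\|^2$ on the circle. Integrating and using Parseval's identity,

$$\frac{K_2\gamma'^2\tau^2}{8\kappa^2}\le\frac{\pi^2\kappa^2}{K_2}+\|a^\top\widetilde Q\|^2.$$

By (15), the left side is at least two and the first term on the right is less than one. Thus $\|a^\top\widetilde Q\|\ge1$, completing the proof of (12).

**Step 5: realization and poles.** Apply Lemma 3 to $(A,\widetilde B,C)$, using Theorem 2, (12) and $\sigma_n(O)\ge1/\kappa$. For large $c$, this gives (3). Lemma 1 then gives the first bound in (4).

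The second bound is trivial if $\kappa^2\Lambda\Delta\ge1$, since $d_{\rm H}(\widehat A,A)\le\kappa+2$. Otherwise, put $r=(\kappa^2\Lambda\Delta)^{1/\nu}<1$ and $E=S^{-1}\widehat AS-A$. We have

$$(zI-A)^{-1}=\sum_{\lambda,i}\frac{q_{\lambda,i}(A)}{(z-\lambda)^{i+1}},\qquad\|q_{\lambda,i}(A)\|\le\kappa^2\|q_{\lambda,i}\|_2.$$

Hence $\|E\|\,\|(zI-A)^{-1}\|<1$ at distance greater than $r$ from $\lambda(A)$. For $0\le s\le1$, the eigenvalues of $A+sE$ therefore lie in the union of the closed discs of radius $r$ about $\lambda(A)$. By continuity, each connected component contains an eigenvalue of $A+E$. Thus $d_{\rm H}(\widehat A,A)\le2nr\le3\kappa r$. ∎

### A.4. The proof of Theorem 4

We find values of the last inputs for which $\widehat H$ approximates the Hankel matrix of a system with the wrong poles. Constants may depend on the system, $K$, $\mu$ and $\eta$. Let $\mathbf e$ be the first basis vector of $\mathbb R^p$.

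**Choice of false poles.** Fix $2n-1$ distinct nonzero candidates in $(-1,1)$, all within $\eta/2$ of $\mu$. In each case below, $A_0$ is the restriction of $A$ to a real invariant subspace $\mathcal X$, and its eigenvalues have modulus at least one. For $\xi\in\mathcal X$, put

$$g(z,\xi)=C(A_0-zI)^{-1}\xi.$$

If $\xi\ne0$, observability shows that this rational function is not identically zero. It therefore vanishes at no more than $n-1$ candidates.

The *candidates selected for $\xi$* are the $n-n_0$ candidates $\mu_l$ with the largest values of $\|g(\mu_l,\xi)\|$, with ties broken in a fixed order. By compactness of the unit sphere, they satisfy $\|g(\mu_l,\xi)\|\ge c_0\|\xi\|$ for a constant $c_0>0$.

Only finitely many selections are possible. By continuity of eigenvalues, it suffices to show that $\widehat A$ is, up to similarity, within a sufficiently small fixed distance of the matrix $A'$ constructed below, with probability bounded away from zero.

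**Case 1: $\varrho=\operatorname{spr}(A)>1$.** Let $\Pi=\sum_{|\lambda|>1}P_\lambda$, and let $\mathcal X$ be its range. Choose $q\in(0,1)$ with $\|A_0^{-i}\|=\mathcal O(q^i)$. Put

$$T_0=\lfloor T/2\rfloor,\qquad x^\circ=A^{T-T_0}\Pi x_{T_0}.$$

Uniformly for $t<T$,

$$\|x_t-A_0^{t-T}x^\circ\|_{L^2}=\mathcal O(T^n\varrho^{T/2}).\tag{16}$$

Indeed, $(I-\Pi)x_t$ has size $\mathcal O(T^n)$. The rest of the difference consists of the inputs and noises between times $t$ and $T_0$, multiplied by powers $A_0^i$ with $i\le T-T_0$.

If $a$ is a left eigenvector for an eigenvalue $\lambda$ with $|\lambda|=\varrho$, then $\lambda^{1-T}a^*x^\circ$ equals $a^*w_0$ plus an independent variable. Thus $\varrho^T/\|x^\circ\|=\mathcal O_P(1)$.

Set $\xi=x^\circ/\|x^\circ\|$, $\theta=\|x^\circ\|/N$ and $I_0=T-1-T_0$. By (2), (16) and $\Phi=I+o_P(1)$,

$$\frac{\widehat G_j}{\theta}=\sum_{i=0}^{I_0-j}CA_0^{-i-1}\xi\,u_{T-1-i-j}^\top+o_P(1).\tag{17}$$

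The omitted terms with $i>I_0-j$ are exponentially small. All inputs displayed in (17) are independent of $\xi$.

Let $\mu_1,\dots,\mu_n$ be selected for $\xi$, and put $u_i^\star=\sum_l\mu_l^i\mathbf e$. For fixed $\varepsilon>0$, consider the event

$$\sum_{i=0}^{I_0}q^i\|u_{T-1-i}-u_i^\star\|\le\varepsilon.$$

Its conditional probability given $\xi$ is bounded below, uniformly in $\xi$ and large $T$. To see this, choose a fixed index beyond which the sum has expectation at most $\varepsilon/4$. That tail is at most $\varepsilon/2$ with probability at least $1/2$. Independently, the finitely many remaining terms sum to at most $\varepsilon/2$ with probability bounded below.

On this event, (17) becomes

$$\frac{\widehat G_j}\theta=\sum_l\mu_l^j\,g(\mu_l,\xi)\mathbf e^\top+\mathcal O(\varepsilon)+o_P(1).$$

Take $A'=\operatorname{diag}(\mu_l)$. Let $C'$ have columns $g(\mu_l,\xi)$, and let $B'$ have rows $\theta\mu_l\mathbf e^\top$. This triple is minimal, and compactness gives $\sigma_n(O')\sigma_n(Q')\ge c_1\theta$ with $c_1>0$. Lemma 3 yields

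$$\|S^{-1}\widehat AS-A'\|=\mathcal O(\varepsilon)+o_P(1).$$

Choosing $\varepsilon$ small proves Case 1.

**Case 2: $\operatorname{spr}(A)=1$ and $d\ge2$.** Define the real matrix

$$\Psi=\frac1{(d-1)!}\sum_{|\lambda|=1}\lambda^{1-d}(A-\lambda I)^{d-1}P_\lambda.$$

Its range $\mathcal X$ has dimension $n_0$. The restriction $A_0$ is diagonalizable with eigenvalues on the circle, so all its integer powers are uniformly bounded. Since $\Psi$ commutes with $A$, the pair $(A_0,\Psi B)$ is controllable. The Jordan form gives

$$A^k=k^{d-1}A_0^k\Psi+\mathcal O((1+k)^{d-2}).$$

Let $\Pi$ now be the orthogonal projector onto $\mathcal X$. The maps $A_0^k\Psi$ are onto $\mathcal X$ and have uniformly bounded right inverses. Together with $\Gamma_k\succeq I$, this gives

$$\|(I-\Pi)A^k\|=\mathcal O((1+k)^{d-2}),\qquad a^\top\Gamma_ka\asymp k^{2d-1}\|a\|^2\quad(a\in\mathcal X,\ k\ge1).\tag{18}$$

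Put

$$\theta=N^{d-3/2},\qquad X=\frac{\Pi\widetilde B}{N^{d-1}},\qquad\xi=\frac{\Pi x_N}{N^{d-1/2}}.$$

By (5), (6) and (18), we have $X=\mathcal O_P(1)$, $(I-\Pi)\widetilde B=\mathcal O_P(N^{d-2})$ and $(I-\Pi)x_N=\mathcal O_P(\theta)$. Also $x_{N+i+1}=A^{i+1}x_N+\mathcal O_P(1)$. Lemma 4 therefore gives, for $1\le j<K$,

$$\widehat G_j=N^{d-1}CA_0^{j-1}X+\theta\sum_{i=0}^{K-2-j}CA_0^{j+i}\xi\,u_{N+i}^\top-[R'(\Phi'-I)]_j+o_P(\theta).\tag{19}$$

By (18), Lemma 5 applies to matrices with columns in $\mathcal X$, with $r=2d-1$ and $|V|$ a constant multiple of $N^{d-1}\|V\|_{\rm F}$. Thus, with probability at least $0.9$, the conditional density of $X$ on $\mathcal X^p$ is bounded independently of $N$.

The matrices $X$ for which $(A_0,X)$ is uncontrollable form a proper algebraic subset of $\mathcal X^p$, which is closed and has measure zero. Hence there is a fixed compact set $\mathcal K$, disjoint from it, with $\mathbb P(X\in\mathcal K)\ge0.8$ for large $N$.

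The Gaussian vector $\xi$ has covariance bounded above and below on $\mathcal X$. For a large constant $L$, the event

$$\mathcal F=\{X\in\mathcal K,\ \ L^{-1}\le\|\xi\|\le L,\ \ \|R'(\Phi'-I)\|\le L\theta\}$$

therefore has probability at least $1/2$. The variables defining it depend only on inputs and noises before time $N$.

Let $\mu_1,\dots,\mu_{n-n_0}$ be selected for $A_0^{K-1}\xi$, and put $g_l=g(\mu_l,A_0^{K-1}\xi)$. For a fixed $\alpha>0$, intersect $\mathcal F$ with the event

$$\Big\|u_{N+i}-\alpha\sum_l\mu_l^{K-2-i}\mathbf e\Big\|\le1\qquad(0\le i\le K-3).$$

By independence, the intersection has probability bounded below by a positive number depending on $\alpha$ but not on $N$. On it, substitute the identity

$$\sum_{i=0}^{K-2-j}A_0^{j+i}\mu_l^{K-2-i}=(A_0-\mu_lI)^{-1}\big(\mu_l^jA_0^{K-1}-\mu_l^{K-1}A_0^j\big)$$

into (19). We obtain

$$\widehat G_j=N^{d-1}CA_0^{j-1}X'+\alpha\theta\sum_l\mu_l^jg_l\mathbf e^\top+\mathcal O(\theta)+o_P(\theta),$$

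where the constant in $\mathcal O(\theta)$ does not depend on $\alpha$, and

$$X'=X-\frac\alpha{\sqrt N}\sum_l\mu_l^{K-1}(A_0-\mu_lI)^{-1}A_0\xi\,\mathbf e^\top.$$

In orthonormal coordinates on $\mathcal X$, take

$$A'=A_0\oplus\operatorname{diag}(\mu_l),\qquad C'=[\,C|_{\mathcal X},\ g_1,\dots,g_{n-n_0}],\qquad B'=\begin{bmatrix}N^{d-1}X'\\ \alpha\theta\,(\mu_l\mathbf e^\top)_l\end{bmatrix}.$$

The two diagonal blocks of $A'$ have disjoint spectra. The Hautus test and compactness give $\sigma_n(O')\ge c_1>0$.

The matrix $Q'$ is $\operatorname{diag}(N^{d-1}I,\alpha\theta I)$ times the controllability matrix obtained by dropping these two scale factors from $B'$. Since $X\in\mathcal K$ and $X'-X\to0$ uniformly, the smallest singular value of the latter matrix is bounded below. Hence $\sigma_n(Q')\ge c_2\alpha\theta$ once $N$ is large in terms of $\alpha$. Neither $c_1$ nor $c_2$ depends on $\alpha$.

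Lemma 3 now gives $\|S^{-1}\widehat AS-A'\|=\mathcal O(1/\alpha)+o_P(1)$. Choosing $\alpha$ large proves Case 2. ∎

### A.5. The proof of Theorem 1

If $A$ is power-bounded, apply Theorem 3 for each fixed $\delta$. Then $\Delta=\mathcal O(T^{-1/2})$, and (4) gives the stated rate.

Otherwise, apply Theorem 4 with $\mu\in(-1,1)\setminus\lambda(A)$ and $\eta=\frac12\operatorname{dist}(\mu,\lambda(A))$. It gives $\liminf_T\mathbb P(d_{\rm H}(\widehat A,A)\ge\eta)>0$. ∎

### A.6. The proof of Proposition 1

Put $\xi=x_N/\sqrt N$. The terms of (8) that involve $u_N$ are $\mathcal O_P(1/N)$. Lemma 4 with $d=1$ therefore gives

$$\widehat G_1=\widetilde B+o_P(1),\qquad\sqrt N(\widehat G_1-\widehat G_2)=\xi u_N+Y+o_P(1),$$

for a random variable $Y$ such that $(\widetilde B,\xi,Y)$ is independent of $u_N$.

Given the inputs, $(\widetilde B,\xi)$ is Gaussian with mean $\mathcal O_P(1)$ and covariance

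$$\frac{\sigma_w^2}N\sum_{t<N}\begin{bmatrix}b_t^2&b_t\\b_t&1\end{bmatrix},\qquad b_t=\frac{u_t+\dots+u_{N-1}}{\sqrt N}.$$

By Donsker's theorem, this converges in law to $\sigma_w^2$ times the Gram matrix in $L^2[0,1]$ of a Brownian path and the constant function $1$. That matrix is almost surely positive definite. Hence, for large $N$, the density of $(\widetilde B,\xi)$ is at least some $c_0>0$ on $[-1,1]\times[1,2]$.

The event $\{|\widetilde B|\le s,\ 1\le\xi\le2\}$ thus has probability at least $2c_0s$. Given $(\widetilde B,\xi,Y)$ in this event, $|\xi u_N+Y|\ge1/2$ with probability at least $1/2$. With probability at least $c_0s-o(1)$, we therefore have

$$|\widehat G_1|\le2s,\qquad\sqrt N\,|\widehat G_1-\widehat G_2|\ge\tfrac14.$$

Since $\widehat A=\widehat G_2/\widehat G_1$ and $N\le T$, the claim follows. ∎
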